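# Convergent Gradient Combining using Mirror Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training merges the gradients of many hosts into one update. The Gradient Combiner of Gill et al., and its symmetric successor Adasum, merge two gradients at a time by orthogonal projection. These operators are not associative, so the update depends on the reduction tree. Convergence is known for a sequential chain of $k$ hosts. For the balanced tree used in practice, the existing proof assumes that the expected update is a descent direction.

This paper asks how shallow a reduction tree can be if it must give descent for every distribution of i.i.d. gradients. We show that the assumption is false: on every balanced tree with $2^d\ge1024$ hosts, Adasum increases the expected loss of some convex quadratic, whatever the learning rates. We then give a *mirror tree* of depth at most $2\log_2k$ on which Adasum, and the Gradient Combiner with its arguments in random order, always give descent. When $k$ is a power of two, it sends the same messages as a binomial-tree reduction, and the root simply merges them in reverse order. Finally, we prove that every tree with this guarantee has depth at least $2\log_2k-O((\log\log k)^2)$, so the factor 2 is optimal.

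## 1 Introduction

Large models are usually trained by stochastic gradient descent (SGD) on many hosts. Averaging the hosts' gradients can make progress slow, and adding them can overshoot. Gill et al. [1] proposed the Gradient Combiner (GC), which keeps one gradient and adds only the part of the other that is orthogonal to it. They proved that if $k$ i.i.d. gradients are folded into an accumulator one by one, the expected result is a descent direction.

The difficulty is that this fold consists of $k-1$ dependent merges. A sum can be regrouped into a balanced tree at no cost, but regrouping GC changes its value. Maleki et al. [2] symmetrized GC to obtain Adasum and implemented it on a balanced tree in Horovod. They showed that each level turns the expected update by at most about $0.108\pi$, which gives descent for up to 16 hosts. Beyond that, their proof assumes that the accumulated angle stays acute.

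This paper treats the tree as the object to be designed. Call a tree *safe* if its expected output never has a negative inner product with the true gradient. We obtain three results. Logarithms are to base 2 throughout.

1. The balanced tree with $2^d$ leaves is unsafe for Adasum whenever $d\ge10$. It is also unsafe for the original GC for all large $d$. In both cases SGD diverges on a convex problem.
2. For every $k$ there is a tree of depth at most $2\log k$ that is safe for Adasum and for GC with randomly ordered arguments. SGD converges on it under standard conditions.
3. For these two rules, the least depth of a safe tree is $(2-o(1))\log k$.

As in the convergence proofs of [1, 2], the hosts draw i.i.d. gradients at a common model. Our results concern convergence and depth, and we make no claim about speedup over averaging.

Section 2 defines the merge rules and computes the expected output of a tree. Section 3 presents the mirror tree, and Section 4 gives the counterexample and the lower bound. Sections 5 and 6 cover related work and conclusions. The longer proofs are in Appendix A.

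## 2 Background

We begin with the merge rules (Section 2.1) and then turn to reduction trees (Section 2.2).

### 2.1 Gradient Combiners

Let $\Pi_g=gg^T/\|g\|^2$, with $\Pi_0=0$. The operator of [1] is
$$GC(a,b)=b+(I-\Pi_b)a .$$
We consider three rules, each of which merges $a$ and $b$ into
$$\tau\,GC(a,b)+(1-\tau)\,GC(b,a)=a+b-\tau\Pi_ba-(1-\tau)\Pi_ab. \tag{1}$$

- **Ordered GC** has $\tau=1$.
- **Randomized GC** draws an independent fair bit $\tau$ at each merge.
- **Adasum** has $\tau=1/2$.

We call the last two rules *symmetric*. By Pythagoras and convexity, the squared norm of (1) is at most $\|a\|^2+\|b\|^2$.

### 2.2 Reduction Trees

A reduction tree $T$ is a rooted tree with $k$ leaves in which every internal node has two children. Its *depth* is the largest number of merges on a path from a leaf to the root. The balanced tree with $2^j$ leaves and depth $j$ is $B_j$.

The leaves hold independent gradients $g_1,\dots,g_k$ with a common law $\nu$ of mean $\mu$. Write $G_v$ for the output of node $v$ and $G_T$ for the output of the root. By induction,
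$$\|G_T\|^2\le\sum_i\|g_i\|^2. \tag{2}$$
SGD on a loss $L$ sets $w_{t+1}=w_t-\alpha_tG_T$. It uses fresh gradients of mean $\nabla L(w_t)$ and deterministic learning rates $\alpha_t>0$.

**Definition.** $T$ is *safe* for a rule if $\mu^TE\,G_T\ge0$ for every finitely supported $\nu$ in every dimension.

For each node $v$, put
$$P_v=E\,\Pi_{G_v},\qquad A_v=I-\tfrac12P_v .$$
The matrix $A_v$ is symmetric with spectrum in $[1/2,1]$. The *siblings* of a leaf are the nodes $v_1,\dots,v_m$ with which its value is successively merged, listed from the bottom up. Define
$$M_T=M_T(\nu)=\sum_{\text{leaves}}A_{v_m}\cdots A_{v_1}. \tag{3}$$
Let $A_j$ be the matrix at the root of $B_j$, and let $C_j=A_{j-1}\cdots A_0$, with $C_0=I$. Then $M_{B_j}=2^jC_j$.

**Lemma 1.** If the rule is symmetric, or if $T=B_d$, then $E\,G_T=M_T\mu$.

*Proof.* We iterate the one-merge calculation of [1, 2]. By independence and (1), a node with children $v,v'$ has mean
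$$(I-E[\tau]P_{v'})\,EG_v+(I-(1-E[\tau])P_v)\,EG_{v'}.$$
This equals $A_{v'}EG_v+A_vEG_{v'}$ if $E\tau=1/2$, and also if $G_v$ and $G_{v'}$ have the same law. Induction gives the claim. ∎

Since $\|A_vy-\frac34y\|\le\frac14\|y\|$, each $A_v$ turns a vector by at most $\arcsin(1/3)\approx0.108\pi$. This is the bound of [2]. It shows that in the setting of Lemma 1, trees of depth at most 4 are safe.

## 3 Mirror Reduction

We describe the construction (Section 3.1) and then state its guarantees (Section 3.2).

### 3.1 Overview of the Mirror Tree

The matrices $A_0,A_1,\dots$ are positive definite, but they need not commute. The quadratic form of $C_j$ can therefore take negative values. The quadratic form of $C_j^TC_j$ cannot.

A tree can apply $C_j^T$ without knowing $\nu$. Under a symmetric rule, merging an accumulator with a fresh copy of $B_l$ multiplies the accumulator's contribution to the mean by $A_l$. Merging it with $B_{j-1},\dots,B_0$, in that order, multiplies this contribution by $A_0\cdots A_{j-1}=C_j^T$. The fresh blocks contribute terms of their own, but each is followed by exactly the smaller blocks that make its term symmetric too.

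**Algorithm 1: Mirror reduction of $k\ge2$ gradients.**

1. Let $h=\lfloor\log k\rfloor$ and $n=k-2^h+1$, so that $1\le n\le2^h$.
2. Divide the hosts into blocks. The *side blocks* have sizes $1,2,\dots,2^{h-1}$. The *core blocks* have one size $2^j$ for each term in the binary expansion of $n$.
3. Reduce every block along a balanced tree.
4. Fold the core blocks into an accumulator, smallest first.
5. Fold the side blocks into the accumulator, largest first, and return it.

We call the resulting tree the *mirror tree* $T_k$. Let $S$ be the subtree built in step 4. Let $K_j$ be the matrix $A_v$ of the accumulator $v$ that is merged with the side block of size $2^j$. Then (3) becomes
$$M_{T_k}=C_h^TM_S+\sum_{j=0}^{h-1}2^j\,C_j^TK_jC_j. \tag{4}$$

**Communication:** Suppose $k=2^h$, so that the core is a single host. In a binomial-tree reduction, the root receives the outputs of blocks $B_0,B_1,\dots,B_{h-1}$ over $h$ rounds. Folding them into its own gradient in order of arrival computes the balanced tree $B_h$. Folding them in the opposite order computes $T_k$. The messages and rounds are unchanged. The cost is that the root stores $h$ vectors and does its merges after the last one arrives.

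### 3.2 Descent and Convergence

**Theorem 2.** For every $k\ge2$, the tree $T_k$ has depth at most $2\lfloor\log k\rfloor$. For either symmetric rule and every law $\nu$ with finite mean $\mu$,
$$\mu^TE\,G_{T_k}\ge\tfrac14\|\mu\|^2 .$$
If $k+1$ is a power of two, then $M_{T_k}$ is symmetric and $M_{T_k}\succeq I$, so the constant $\frac14$ improves to 1.

The constant 1 is the one that [1] obtains with depth $k-1$. Implementations apply the rule separately to each embedding vector [1] or each layer [2]. Summing the inequality over these parts shows that it holds in that case too.

**Corollary 3.** Let $L$ have a $\beta$-Lipschitz gradient and a finite infimum $L^*$. Suppose that $E\|g_i\|^2\le\Gamma^2$ at every model. Then SGD on $T_k$ with a symmetric rule satisfies
$$\sum_{t<N}\alpha_t\,E\|\nabla L(w_t)\|^2\le4(L(w_0)-L^*)+2\beta k\Gamma^2\sum_{t<N}\alpha_t^2 .$$
Suppose also that $\sum\alpha_t=\infty$, that $\sum\alpha_t^2<\infty$, and that $\|\nabla L\|$ is bounded away from zero on $\{L\ge L^*+\epsilon\}$ for each $\epsilon>0$. Then $L(w_t)\to L^*$ almost surely.

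Both statements are proved in Appendix A.1.

## 4 Limits of Shallower Trees

We first show that an unsafe tree makes SGD diverge (Section 4.1). We then treat the balanced tree (Section 4.2) and arbitrary trees (Section 4.3).

### 4.1 Impact of an Unsafe Tree

The matrices $P_v$ are averages of projections, so a rare training example barely changes them. If its gradient is large, the same example can move $\mu$ anywhere. Any negative direction of $M_T$ can thus be made the true gradient.

**Lemma 4.** In the setting of Lemma 1, $T$ is unsafe if and only if $z^TM_T(\nu)z<0$ for some finitely supported $\nu$ and some unit vector $z$. In that case there is a $\kappa>0$ with the following property. For every differentiable convex $\varphi:\mathbb R\to\mathbb R$, there is a finite weighted training set of convex losses, with mean loss $L(w)=\varphi(z^Tw)$, on which
$$E[L(w_{t+1})\mid w_t]\ge L(w_t)+\kappa\alpha_t\|\nabla L(w_t)\|^2 \tag{5}$$
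for all learning rates. In particular:

- For $\varphi(s)=s^2/2$, we have $E\,L(w_N)\ge L(w_0)\prod_{t<N}(1+2\kappa\alpha_t)$.
- For $\varphi(s)=\ln\cosh s$, all gradients are bounded. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $L(w_t)\to\infty$ with a probability that tends to 1 as $z^Tw_0\to\infty$.

The proof is in Appendix A.2. The second problem meets every hypothesis of Corollary 3. For a symmetric rule, changing only the tree therefore turns divergence into almost sure convergence.

### 4.2 The Balanced Tree

**Theorem 5.** For Adasum, $B_d$ is unsafe for every $d\ge10$. The training sets in Lemma 4 can be taken to have three examples and two parameters.

This refutes the assumption in [2, Appendix A.3]. The construction uses a common gradient and a less common, longer gradient at an oblique angle to it. The common gradient determines $A_j$ on the low levels. The longer one survives merges and determines $A_j$ on the high levels. Appendix A.3 shows that the product of these matrices has a negative direction.

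### 4.3 Optimality of the Depth

**Theorem 6.** There is an absolute constant $c$ such that, for all sufficiently large $k$, every tree with $k$ leaves that is safe for a symmetric rule has depth at least
$$2\log k-c(\log\log k)^2 .$$
Moreover, for each of the three rules, $B_d$ is unsafe for all sufficiently large $d$.

The proof, in Appendix A.4, finds two disjoint sets of merges on the path of a typical leaf. A counting argument gives about $\log k$ merges at which the tree branches substantially. Safety forces about $\log k$ further merges with smaller subtrees. In the mirror tree, these two sets correspond to steps 3 and 5 of Algorithm 1.

**Summary:** For both symmetric rules, Theorems 2 and 6 place the least depth of a safe tree between $2\log k-O((\log\log k)^2)$ and $2\log k$.

## 5 Related Work

Gill et al. [1] introduced GC and proved descent for the chain, together with the norm bound (2). Maleki et al. [2] introduced Adasum, described both chain and balanced reductions, and proved the angle bound for one level. These two papers are the closest to ours. We know of no earlier counterexample for the balanced tree, safe tree of logarithmic depth, or lower bound on the depth of safe trees.

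Reddi et al. [3] showed that Adam can fail on convex problems by using rare large gradients, and Lemma 4 borrows that device. Boudou et al. [4] proved that, in dimension at least two, only positively affine aggregation rules preserve monotonicity for all convex inputs. Their obstruction applies to non-affine rules regardless of the tree. We study descent in expectation under i.i.d. sampling, which holds for some trees and fails for others.

Following a sequence of operators by the same sequence in reverse is a classical way to obtain symmetry, as in symmetric Gauss–Seidel and SSOR preconditioning [5]. In our setting the operators are unknown expectations. The mirror tree produces the reverse sweep from independent blocks of hosts, whose gradients also enter the update.

## 6 Conclusions

The reduction tree decides whether projection-based gradient combining converges. The balanced tree can make SGD diverge on a convex problem with two parameters. For the symmetric rules, reversing the merges at the root restores convergence, and the resulting depth of $2\log k$ is optimal to first order.

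We have not determined whether balanced Adasum is safe for 32 to 512 hosts. We also do not know the least depth of a safe tree for ordered GC.

## A Appendix

### A.1 Mirror Tree Convergence Proof

*Proof of Theorem 2.* If $n=2^h$, then $S=B_h$. Otherwise every core block has size at most $2^{h-1}$, and the accumulator has depth at most $j+1$ once the block of size $2^j$ has been folded in. In both cases $S$ has depth at most $h$. So does each side block, and step 5 adds at most $h$ merges to any path. This proves the depth bound.

Fix a vector $z$ and put $c_j=\|C_jz\|$. Then $\|z\|=c_0\ge c_1\ge\cdots$ and $c_j\ge2^{-j}c_0$. Since $K_j\succeq I/2$, the sum in (4) contributes at least $\sum_{j<h}2^{j-1}c_j^2$ to $z^TM_{T_k}z$.

Suppose $n=2^h$, which is the case in which $k+1$ is a power of two. The first term of (4) is then $2^hC_h^TC_h$. Hence $M_{T_k}$ is symmetric, and
$$z^TM_{T_k}z\ge\Big(2^{-h}+\sum_{j<h}2^{-j-1}\Big)c_0^2=c_0^2 .$$

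Now suppose $n<2^h$. A core block of size $2^j$ contributes $2^j(C_hz)^TU_jC_jz$. Here $U_j$ is the product of the matrices $A_v$ that the block meets in step 4.

- For $j\le h-2$, the contribution is at least $-2^jc_hc_j$, because $\|U_j\|\le1$.
- For $j=h-1$, the block is the last core block, so $U_j$ is $I$ or a single $A_v$. With $y=C_{h-1}z$, the contribution is $2^{h-1}(A_{h-1}y)^T(U_jy)$. This is nonnegative, because both vectors lie within angle $\arcsin(1/3)<\pi/4$ of $y$.

If $h=1$, we obtain $z^TM_{T_k}z\ge c_0^2/2$. If $h\ge2$, we use $\sum_{j\le h-2}2^{j-1}=2^{h-2}-\frac12$ and $c_{h-1}\ge c_h$ to obtain
$$
\begin{aligned}
z^TM_{T_k}z&\ge2^{h-2}c_{h-1}^2+\sum_{j=0}^{h-2}2^{j-1}\big((c_j-c_h)^2-c_h^2\big)\\
&\ge\tfrac12c_h^2+\tfrac12(c_0-c_h)^2\ \ge\ \tfrac14c_0^2 .
\end{aligned}
$$
Take $z=\mu$ and apply Lemma 1. ∎

*Proof of Corollary 3.* Smoothness, Theorem 2 and (2) give
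$$E[L(w_{t+1})\mid w_t]\le L(w_t)-\tfrac14\alpha_t\|\nabla L(w_t)\|^2+\tfrac12\beta k\Gamma^2\alpha_t^2 .$$
Taking expectations and summing proves the first claim.

For the second claim we use the following case of the Robbins–Siegmund theorem [6]. Suppose nonnegative adapted sequences satisfy $E[V_{t+1}\mid\mathcal F_t]\le V_t-Q_t+e_t$, where the constants $e_t\ge0$ are summable. Then, almost surely, $V_t$ converges and $\sum Q_t<\infty$.

With $V_t=L(w_t)-L^*$, this shows that $L(w_t)$ converges and that $\liminf\|\nabla L(w_t)\|=0$. The hypothesis on $\nabla L$ rules out any limit above $L^*$. ∎

### A.2 Proof of Divergence on Unsafe Trees

*Proof of Lemma 4.* If $T$ is unsafe, take $z=\mu/\|\mu\|$ and apply Lemma 1.

Conversely, suppose $z^TM_T(\nu)z=-2\kappa<0$, and let $\mu$ be the mean of $\nu$. Put $\epsilon=\kappa/k^3$. This is less than 1, because $\|M_T\|\le k$. Define a random training loss as follows.

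- With probability $1-\epsilon$, the loss is $g^Tw$, where $g$ is drawn from $\nu$.
- With probability $\epsilon$, the loss is $\big(L(w)-(1-\epsilon)\mu^Tw\big)/\epsilon$.

These losses are convex, and their mean is $L$. Let $\nu_w$ be the law of their gradient at $w$.

Reductions under $\nu$ and $\nu_w$ can be coupled so that they agree with probability at least $1-k\epsilon$. Each $P_v$ therefore changes by at most $k\epsilon$ in operator norm. The sum (3) has $k$ terms, each a product of at most $k$ contractions. Hence
$$\|M_T(\nu_w)-M_T(\nu)\|\le k^3\epsilon=\kappa\qquad\text{for every }w.$$
By Lemma 1,
$$z^TE\,G_T=\varphi'(z^Tw)\;z^TM_T(\nu_w)z,\qquad z^TM_T(\nu_w)z\le-\kappa. \tag{6}$$
Thus $\nabla L^TE\,G_T\le-\kappa\|\nabla L\|^2$. Choosing $\varphi$ and $w$ with $\nabla L(w)\ne0$ shows that $T$ is unsafe. Convexity gives $L(w-\alpha G_T)\ge L(w)-\alpha\nabla L(w)^TG_T$, which proves (5). For $\varphi(s)=s^2/2$ we have $\|\nabla L\|^2=2L$, and the first consequence follows.

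For $\varphi=\ln\cosh$, all gradients are bounded by some $\Gamma$. Put $s_t=z^Tw_t$, and write $s_t-s_0$ as the sum of its conditional drifts plus a martingale $\mathcal M_t$. By (2), $E\mathcal M_t^2\le V:=k\Gamma^2\sum\alpha_t^2$. For $s_0>1$, Doob's maximal inequality gives $\sup_t|\mathcal M_t|\le s_0-1$ with probability at least $1-V/(s_0-1)^2$.

By (6), the drift at time $t$ is at least $\kappa\alpha_t\tanh1$ whenever $s_t\ge1$. On the event above, induction gives $s_N\ge1+\kappa\tanh(1)\sum_{t<N}\alpha_t$, which tends to infinity. ∎

### A.3 Proof of the Balanced Tree Counterexample

Theorems 5 and 6 both use laws in the plane supported on $0$, $u=(1,0)$ and a long vector $H$. Call a node *marked* if some leaf in its subtree holds $H$. An unmarked node outputs $u$ if some leaf in its subtree holds $u$, and it outputs $0$ otherwise.

Let $\pi_v$ be the probability that $v$ is marked. Let $\omega_v$ be the probability that it is unmarked and outputs $u$. Write $G_v=(x,y)$, and let $\xi_v$ and $\gamma_v$ be the means of $x^2/(x^2+y^2)$ and $xy/(x^2+y^2)$, given that $v$ is marked. In both constructions, marked outputs will lie in the open positive quadrant. Then $\gamma_v>0$ and
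$$A_v=\begin{pmatrix}1-\frac12(\omega_v+\pi_v\xi_v)&-\frac12\pi_v\gamma_v\\[2pt]-\frac12\pi_v\gamma_v&1-\frac12\pi_v(1-\xi_v)\end{pmatrix}. \tag{7}$$
Conjugation by $\mathrm{diag}(1,-1)$ makes all these matrices entrywise nonnegative. Therefore
$$M_T=\begin{pmatrix}W&-X\\-Z&Y\end{pmatrix},\qquad W,Y>0,\quad X,Z\ge0 .$$
The quadratic form of $M_T$ at $(1,X/(2Y))$ is at most $W-X^2/(4Y)$. By Lemma 4,
$$T\text{ safe}\ \Longrightarrow\ X^2\le4WY. \tag{8}$$

*Proof of Theorem 5.* Let $k=2^d$ and $p=1-2^{-8/k}$, so that $p\le5.55/k$. Each leaf holds $H=(2,d)$ with probability $p$, and $u$ otherwise.

**Marked outputs.** We claim that a marked output $(x,y)$ at height $l\le d$ satisfies
$$d-0.12\,l\le y\le d+0.06\,l,\qquad \frac{1.88}d\le\rho:=\frac xy\le\frac{2.28}d. \tag{9}$$
These bounds imply $0.88d\le y\le1.06d$, $1.65\le x\le2.42$ and $\rho\le\bar\rho:=0.228$. The claim holds for $l=0$. The induction step has two cases.

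First, merging $(x,y)$ with $u$ gives
$$\Big(1-\frac{x}{2(x^2+y^2)}\Big)(x,y)+\Big(1-\frac x2\Big)u .$$
The new second coordinate $y'$ satisfies $0\le y-y'\le\rho/2\le0.12$. The new ratio is $\rho+\frac{y}{2y'}\big(\frac2y-\rho\big)$. This lies between $\rho$ and $2/y$, both of which are in $[1.88/d,\,2.28/d]$.

Second, two marked outputs $a$ and $b$ have norms within a factor smaller than 2 of each other. Adasum then combines them with positive coefficients, which preserves the bounds on $\rho$. The result equals
$$\tfrac12(a+b)+\tfrac12(\Pi_a-\Pi_b)(a-b).$$
The norm $\|\Pi_a-\Pi_b\|$ is the sine of the angle between $a$ and $b$, so it is at most $0.4/d$. Also $\|a-b\|\le0.18d+0.77\le0.26d$. The result is therefore within $0.052$ of the midpoint. This proves (9).

We now index nodes by height. By (9),
$$\xi_l\le\bar\rho^2\le0.052,\qquad 1.78/d\le\gamma_l\le\bar\rho .$$
Also $\omega_l=1-\pi_l$, $\pi_0=p$ and $\pi_{l+1}=\pi_l(2-\pi_l)$. The values of $\pi_l$ for $l=d-4,\dots,d-1$ are
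$$1-2^{-1/2}\ (\ge0.29),\qquad \tfrac12,\qquad\tfrac34,\qquad\tfrac{15}{16}.$$
Let $(-X_l,Y_l)$ be the second column of $M_{B_l}$. Then $X_0=0$ and $Y_0=1$. The identity $M_{B_{l+1}}=2A_lM_{B_l}$ gives
$$
\begin{aligned}
X_{l+1}&=(1+\pi_l(1-\xi_l))X_l+\pi_l\gamma_lY_l,\\
Y_{l+1}&=\pi_l\gamma_lX_l+(2-\pi_l(1-\xi_l))Y_l .
\end{aligned}
$$

**Lower bound on $X$.** We have $Y_l\ge\prod_{j<l}(2-\pi_j)=\pi_l/p$. Hence
$$X_{l+1}\ge(1+0.94\pi_l)X_l+\frac{1.78}{dp}\pi_l^2 .$$
In units of $1.78/(dp)$, the last four steps give the successive lower bounds $0.08$, $0.36$, $1.17$ and $3.07$. Thus $X=X_d\ge0.98\,k/d$.

**Upper bound on $Y$.** The ratio $\sigma_l=X_l/Y_l$ satisfies
$$\sigma_{l+1}\le\frac{(1+\pi_l)\sigma_l+\pi_l\bar\rho}{2-\pi_l}.$$
For $l\le d-3$ we have $\pi_l\le1/2$, so $\sigma_{l+1}\le\sigma_l+\frac23\pi_l\bar\rho$. Since $\pi_l\le2^lp$, we have $\sum_{l\le d-3}\pi_l\le pk/4\le1.39$. Therefore $\sigma_l\le0.93\bar\rho$ for $l\le d-2$, and one more step gives $\sigma_{d-1}\le2\bar\rho$. It follows that, for all $l<d$,
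$$Y_{l+1}\le\big(2-\pi_l(1-3\bar\rho^2)\big)Y_l\le2(1-0.42\pi_l)Y_l .$$
Keeping the last four factors gives $Y\le k\cdot0.879\cdot0.79\cdot0.685\cdot0.607\le0.29k$.

**Upper bound on $W$.** Here $\mu=(1+p,\,pd)$. The first coordinate of $M_T\mu=EG_T$ gives $(1+p)W-pdX\le2.42$. Thus $W\le2.42+5.55\,dX/k$.

Combining the three bounds,
$$\frac{4WY}{X^2}\le1.16\Big(\frac{2.42}{0.98^2}+\frac{5.55}{0.98}\Big)\frac{d^2}{k}\le\frac{9.5\,d^2}{2^d}<1\qquad(d\ge10).$$
By (8), $B_d$ is unsafe. Our law has two atoms, and the proof of Lemma 4 adds one example. ∎

### A.4 Proof of the Depth Lower Bound

*Proof of Theorem 6.* We prove the depth bound for every safe tree to which Lemma 1 applies. This also proves the last sentence of the theorem, since $B_d$ has depth $\log k$.

Put $D=\lceil2\log k\rceil$. We may assume that $T$ has depth at most $D$. We take $k$ large enough that $D\ge10$ and $\sqrt k\ge D^2$.

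**Step 1: Size classes.** Let $R\ge1$ be the largest integer with $k^{2^{-R}}\ge D^2$. Put $s_r=k^{1-2^{-r}}$ for $0\le r\le R$. Then $s_0=1$, $R\le\log\log k$ and $s_R>k/D^4$. For $r<R$,
$$s_{r+1}=\sqrt{ks_r},\qquad s_{r+1}/s_r\ge D^2 .$$

Let $|v|$ be the number of leaves in the subtree of $v$. We use the following terms.

- The *class* of $v$ is the largest $r\le R$ with $s_r\le|v|$.
- A non-root node is *light* if its size is at most $1/(8D)$ times that of its parent.
- A non-root node is *minor* if it is light or has a lower class than the other child of its parent.
- An internal node is *even* if it has no minor child.

A minor child is strictly smaller than the other child, so a node has at most one. Let $m_r(i)$ be the number of minor siblings of class $r$ on the path of leaf $i$. Steps 2 to 4 prove that
$$\frac1k\sum_i2^{-m_r(i)}\le D^{15}\,\frac{s_r}{s_{r+1}}\qquad(0\le r<R). \tag{10}$$

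**Step 2: A test law for class $r$.** Put
$$q=\frac1{Ds_r},\qquad p=\frac{\ln D}{s_{r+1}},\qquad\Lambda=8D^3 .$$
Then $0<p<q\le1/10$. Each leaf holds $H=(1,\Lambda)$ with probability $p$, holds $u$ with probability $q-p$, and holds $0$ otherwise.

Let $\delta=1/(2D)$. We claim that a marked node of height $l\le D$ has its output in the rectangle
$$\Omega_l=\{(x,y):\ 1-l\delta\le x\le1+l,\ \ |y-\Lambda|\le l\delta\}.$$
These rectangles increase with $l$ and have diameter at most $2D$. Each of their points $b=(x,y)$ satisfies
$$\|\Pi_be_1\|=\|(I-\Pi_b)e_2\|=x/\|b\|\le2D/\Lambda=\delta/(2D).$$

The claim holds for $l=0$. By convexity of the rectangles, it suffices to check the induction step for $GC$ in both orders. Let $a,b\in\Omega_l$.

- Merging with $0$ changes nothing.
- $GC(a,u)$ replaces the first coordinate of $a$ by 1.
- $GC(u,b)=b+e_1-\Pi_be_1$. This raises the first coordinate of $b$ by an amount in $[0,1]$ and changes the second by at most $\delta$.
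- $GC(a,b)=a-\Pi_b(a-b)=b+(I-\Pi_b)(a-b)$. Its first coordinate is within $\delta$ of that of $a$, and its second is within $\delta$ of that of $b$.

In each case the result lies in $\Omega_{l+1}$, which proves the claim.

Marked outputs thus have $1/2\le x\le2D$ and $|y-\Lambda|\le1/2$. So (7) and (8) apply, with
$$\xi_v\le\frac1D,\qquad\gamma_v\ge\frac1{5\Lambda},\qquad\pi_v=1-(1-p)^{|v|},\qquad\omega_v\le\min\{q|v|,\,e^{-p|v|}\}.$$
In particular, $\omega_v\le1/D$ unless $v$ has class $r$.

**Step 3: Safety bounds $X$ from above.** We have $Y\le\|M_T\|\le k$. Since $\mu=(q,p\Lambda)$, the first coordinate of $M_T\mu=EG_T$ gives $qW-p\Lambda X\le2D$. By (8),
$$X^2\le\frac{4k}q\,(2D+p\Lambda X).$$
Solving this inequality and using $\sqrt{s_r/k}=s_r/s_{r+1}$ gives
$$\frac Xk\le\frac{4\Lambda p}q+\sqrt{\frac{8D}{qk}}\le(32D^4\ln D+3D)\frac{s_r}{s_{r+1}}\le D^6\frac{s_r}{s_{r+1}}. \tag{11}$$

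**Step 4: Each leaf bounds $X$ from below.** Fix a leaf $i$ with siblings $v_1,\dots,v_m$. Let $N_l=1+|v_1|+\dots+|v_l|$ be the size of its $l$-th ancestor. Let $J\ge1$ be the first index with $N_J\ge s_{r+1}$. Let $j\le J$ be the last index for which $v_j$ is not light. Such an index exists, because $v_1$ is never light.

The siblings $v_{j+1},\dots,v_J$ are light, so
$$N_j\ge\Big(1-\frac1{8D}\Big)^DN_J\ge\frac78s_{r+1}.$$
Hence $|v_j|>N_j/(8D)\ge s_{r+1}/(10D)$. This gives $\pi_{v_j}\ge1-e^{-1/(5D)}\ge1/(10D)$.

After conjugation by $\mathrm{diag}(1,-1)$, all matrix entries in (3) are nonnegative. The contribution of leaf $i$ to $X$ is therefore at least the single term
$$\prod_{l>j}(A_{v_l})_{11}\ \cdot\ \tfrac12\pi_{v_j}\gamma_{v_j}\ \cdot\ \prod_{l<j}(A_{v_l})_{22}.$$
We bound its three factors.

- The middle factor is at least $1/(100D\Lambda)$.
- For the right factor, $(A_v)_{22}\ge1-\pi_v/2\ge(1-p)^{|v|/2}\ge e^{-p|v|}$. Since $\sum_{l<j}|v_l|<s_{r+1}$, the product is at least $1/D$.
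- For the left factor, $(A_v)_{11}\ge1-1/D$ if $v$ is not of class $r$, and $(A_v)_{11}\ge1/2$ always. Every $v_l$ of class $r$ with $l>j$ is minor. Indeed, it is light if $l\le J$, and if $l>J$ the other child has size $N_{l-1}\ge s_{r+1}$. The product is therefore at least $(1-1/D)^D2^{-m_r(i)}\ge\frac14\,2^{-m_r(i)}$.

So leaf $i$ contributes at least $2^{-m_r(i)}/(3200D^5)\ge D^{-9}2^{-m_r(i)}$ to $X$. Summing over the leaves and applying (11) proves (10).

**Step 5: Most leaves have many minor siblings.** Apply Markov's inequality to (10) with failure probability $1/(8R)$ for each $r$, and note that $8R\le D^2$. All but at most $k/8$ leaves then satisfy
$$m_r(i)\ge\log(s_{r+1}/s_r)-17\log D\qquad\text{for every }r<R.$$
Summing over $r$, each of these leaves has at least
$$\log k-(17R+4)\log D \tag{12}$$
minor siblings.

**Step 6: Most leaves have many even ancestors.** The sizes of the internal nodes sum to the total depth of the leaves, which is at most $kD$. The sizes of the light nodes therefore sum to at most $k/8$. So all but at most $k/8$ leaves have a path from the root that never enters a light node.

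Consider such a path. Whenever it enters a minor child, its class strictly decreases, so this happens at most $R$ times. The leaf is determined by the set of depths at which this happens, together with one bit for each even ancestor. There are at most $(D+1)^R$ such sets.

For any $\ell$, at most $2^\ell(D+1)^R$ of these leaves therefore have at most $\ell$ even ancestors. Choose
$$\ell=\log k-R\log(D+1)-3, \tag{13}$$
so that this count is at most $k/8$.

Steps 5 and 6 exclude at most $3k/8$ leaves in total. Any remaining leaf has at least (12) minor siblings and more than (13) even ancestors. The parent of a minor sibling is not even, so these two counts refer to different merges. The depth of this leaf is therefore at least
$$2\log k-(17R+4)\log D-R\log(D+1)-3 .$$
Since $R\le\log\log k$ and $\log D=O(\log\log k)$, this is $2\log k-O((\log\log k)^2)$. ∎
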